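# Universal Online Caching with Competitive Ratio One and the Optimal Rate of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study demand paging when requests come from an unknown stationary source and the benchmark is the best online algorithm that knows the source. Pandurangan and Szpankowski obtained the competitive ratio $4+o(1)$ for rapidly mixing sources and asked whether a universal algorithm can be asymptotically optimal. We give a deterministic algorithm, with constant amortized time per request, whose ratio is $1+o(1)$ for every stationary source. For every mixing source its ratio after $n$ requests is $1+o(1/\sqrt{\log n})$, and we prove that no universal algorithm has a better rate. We also determine the minimax excess fault rate for $N$ pages, cache size $k$ and mixing constant $\Phi$. When $N\ge 2k$, $\Phi\ge(480k)^2$ and $n$ is large, it equals $\sqrt{k\ln N\ln\Phi/\ln n}$ up to absolute constant factors.

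**Keywords:** Caching; Universal Algorithm; Mixing Source; Minimax Rate.

## 1 Introduction

An online algorithm is *universal* for a class of sources if it performs well on each of them without being told which one produces the input. For data compression [18] and prediction [1], universality costs nothing asymptotically. This paper shows that the same is true for caching, and determines how fast the cost vanishes on mixing sources.

There is a set $\mathcal A$ of $N$ pages and an initially empty cache with room for $k$ of them, where $2\le k<N$. A request for a page outside the cache is a *fault*. That page is then loaded, and if the cache is full the algorithm evicts one page without seeing later requests. For an online algorithm $B$, possibly randomized, let $B_n$ be its number of faults on the first $n$ requests. Let $E[ON_n]$ be the minimum of $E[B_n]$ over all online algorithms. The minimizer may depend on the source and on $n$.

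Pandurangan and Szpankowski [14] gave a universal algorithm with at most $(4+O(n^{-\delta}))E[ON_n]$ expected faults, for mixing sources whose mixing coefficient decays faster than every polynomial. They left two questions open: whether a universal algorithm can converge to the online optimum, and whether the time and space spent on storing and searching the whole request sequence can be reduced.

One algorithm answers both questions. It uses $O(1)$ amortized operations per request and $O(\sqrt n+N)$ words of memory. For a fixed $\alpha\in(0,1/4)$, its competitive ratio (Theorem 4.1) is

- $1+o(1)$ for every stationary source;
- $1+o(1/\sqrt{\log n})$ for every mixing source, with no assumption on the decay of the coefficient;
- $1+O(n^{-1/2+2\alpha})$ for every stationary Markov source of unknown order.

The rate for mixing sources is optimal. For any universal algorithm and any sequence $\omega_n\to0$, some strongly mixing source forces a ratio of at least $1+\omega_n/\sqrt{\ln n}$ infinitely often. Within the smaller class of [14], some source forces $1+(\ln n)^{-1/2-o(1)}$ for all large $n$ (Theorem 5.1). In particular, the leading constant 1 cannot be combined with an error term $O(n^{-\delta})$. Our bound also has the right dependence on $k$, $N$ and the mixing constant (Theorem 5.2).

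Section 2 reviews earlier work. Section 3 describes the algorithm and Section 4 analyzes it. Section 5 proves the lower bounds, and Section 6 lists open problems.

## 2 Background and Related Work

For a known Markov chain, Karlin, Phillips and Raghavan [10] characterized the optimal policy by a Markov decision process and gave an efficient constant-factor approximation. Lund, Phillips and Reingold [11] introduced the dominating-distribution algorithm and proved that it is 4-competitive. The algorithm of [14] feeds it with estimates from the pattern matching predictor of [8]. Pabbaraju and Vakilian [13] lowered the factor 4 to 2, and obtained a ratio arbitrarily close to 2 for a Markov chain learned from samples. Vakilian [17] showed that some dominating-distribution algorithms have ratio exactly 2. Our proofs use neither dominating distributions nor the estimates of [8, 14].

Asymptotic optimality is known in narrower settings. Farias et al. [6] combine Lempel–Ziv estimates with dynamic programming and reach the optimal average cost in environments of unknown finite order. Coester and Tudose [5] learn near-optimal policies for metrical task systems, which include caching, when requests are driven by an observed finite Markov chain. Our statement for Markov sources is close to these results. Blum and Burch [3] combine finitely many online algorithms at small loss, and Merhav et al. [12] compete with restricted reference classes under losses with memory. A mixing source need not have finite memory, and our benchmark may use the entire past.

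For prediction, Algoet [1] gave universal schemes for stationary ergodic sources. Sharan et al. [15] showed that if the past and the future share $I$ nats of information, then a context of length $m$ predicts with $\ell_1$ error $O(\sqrt{I/m})$. We use their entropy argument. They also showed that this error is necessary for predictors that see only $m$ symbols. Shields and Weiss [16] proved that no universal redundancy rate exists for stationary codings of i.i.d. processes. Our lower bounds apply to algorithms with unlimited memory, and the hard sources must satisfy a much stronger, multiplicative mixing condition. Meeting that condition is the main work in Section 5.

Three further ideas in the upper bound are borrowed. Value functions of task systems are Lipschitz in the configuration (see [5]). Replanning only after a count has grown by a prescribed factor comes from [9]. Bounding the total variance of a value function along a trajectory comes from [2].

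## 3 The Caching Algorithm

The algorithm counts which pages followed earlier occurrences of the current context. It plans its evictions as if these frequencies were the true probabilities.

A *cache* is a set of at most $k$ pages. Let $\Gamma(C,a)$ be the set of caches that can result from serving the request $a$ from the cache $C$. For $w\in\mathcal A^m$, let $w\circ a$ be the last $m$ symbols of $wa$. Let $\lfloor x\rfloor_T=\lfloor Tx\rfloor/T$.

**Universal Caching Algorithm.** Fix $\alpha\in(0,1/4)$. For $T=1,2,4,\dots$, *epoch* $T$ consists of the times $T\le t<2T$. Put
$$m=m(T)=\lfloor\alpha\log_NT\rfloor-1,\qquad L=\lceil T^{1/2-2\alpha}\rceil .$$
If $m<k$, serve the epoch by FIFO. Otherwise do the following.

1. *Count.* Start the epoch with counters $c(w,a)=1$ for all $w\in\mathcal A^m$ and $a\in\mathcal A$. After serving $x_t$, increment $c(x_{t-m}^{t-1},x_t)$.

2. *Freeze.* At the start of the epoch, and whenever a counter exceeds $1+1/L$ times its frozen copy, make frozen copies $\tilde c$ of all counters. Set $\tilde q(a|w)=\tilde c(w,a)/\sum_b\tilde c(w,b)$ and run Step 3.

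3. *Plan.* Set $W_0=0$. For $1\le r\le L$ and all $w,C$, compute and store, together with the minimizers,
$$W_r(w,C)=\Big\lfloor\sum_a\tilde q(a|w)\Big(\mathbf 1\{a\notin C\}+\min_{C'\in\Gamma(C,a)}W_{r-1}(w\circ a,C')\Big)\Big\rfloor_T .\tag{1}$$

4. *Serve.* Work in *rounds*. The successive requests of a round are served by the minimizers in (1) for $r=L,L-1,\dots,1$, where $w$ consists of the preceding $m$ requests. A round ends after $L$ requests, at a freeze, or at the end of the epoch.

**Lemma 3.1** *For all $r,w,C,D$ we have $W_r(w,C)\le W_r(w,D)+|D\setminus C|$.*

**Proof.** We claim that for every $D'\in\Gamma(D,a)$ there is $C'\in\Gamma(C,a)$ with
$$\mathbf 1\{a\notin C\}+|D'\setminus C'|\le\mathbf 1\{a\notin D\}+|D\setminus C|.$$
If $a\in C$, take $C'=C$. Otherwise load $a$ and, if $C$ is full, evict a page of $C\setminus D'$. Such a page exists because $a\in D'\setminus C$. Then $1+|D'\setminus C'|=|D'\setminus C|$. In both cases the claim follows from $D'\subseteq D\cup\{a\}$. The lemma follows by induction on $r$, since $\lfloor\cdot\rfloor_T$ is monotone and commutes with adding integers. ∎

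**Lemma 3.2** *The first $n$ requests take $O(n^{1/2+2\alpha})$ rounds, $O(n+N)$ operations on words of $O(\log(nN))$ bits, and $O(\sqrt n+N)$ words of memory. The constants depend only on $\alpha$.*

**Proof.** Outside the FIFO epochs, $N^{k+1}\le N^{m+1}\le T^\alpha$. A counter grows by a factor exceeding $1+1/L$ between two freezes that it triggers. Hence an epoch has at most $1+2LT^\alpha\ln(T+1)=O(T^{1/2-\alpha}\log T)$ freezes. At most $T/L$ rounds reach length $L$, so the epoch has $O(T^{1/2+2\alpha})$ rounds.

There are at most $N^k+1$ caches, and $\Gamma$ can be tabulated in time $O(k^2N^{k+1})=O(T^{2\alpha})$. Step 3 works with the integers $TW_r$ and takes $O(LN^{m+1}kN^k)=O(\sqrt T)$ time and space. So all freezes of the epoch together cost $O(T^{1-\alpha}\log T)=O(T)$. Counting and serving take constant time per request. Summing over the epochs gives the lemma. ∎

The number of requests served by FIFO is a constant $n_0=O(N^{(k+1)/\alpha})$.

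## 4 Main Result and Analysis

Let $X_1,X_2,\dots$ be a stationary request sequence, and let $\mathcal F_i^j$ be the $\sigma$-field of $X_i^j$. We use the terminology of [14]. In probability theory this type of condition is known as $\psi$-mixing.

**Definition 4.1 (Mixing Source)** *The source is* mixing *if some bounded function $\phi$ satisfies*
$$|\Pr(E\cap E')-\Pr(E)\Pr(E')|\le\phi(g)\Pr(E)\Pr(E')$$
*for all $i,g\ge1$, $E\in\mathcal F_1^i$ and $E'\in\mathcal F_{i+g}^\infty$. It is* strongly mixing *if moreover $\phi(g)\to0$.*

**Theorem 4.1** *Let $A$ be the algorithm of Section 3, run on a stationary source.*

*(a) $E[A_n]\le(1+o(1))E[ON_n]$. If the source is ergodic, then also $\limsup A_n/B_n\le1$ almost surely for every online algorithm $B$.*

*(b) If the source is mixing, then*
$$E[A_n]\le\Big(1+o\Big(\frac1{\sqrt{\log n}}\Big)\Big)E[ON_n].$$
*Moreover, uniformly over all sources with $1+\phi(1)\le\Phi$,*
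$$E[A_n]-E[ON_n]\le c_\alpha\,n\sqrt{\frac{k\ln N\ln\Phi}{\ln n}}+O(n^{1/2+2\alpha}),$$
*where $c_\alpha$ depends only on $\alpha$, and the implied constant only on $N,k,\alpha$.*

*(c) If the source is Markov of any finite order, then $E[A_n]\le(1+O(n^{-1/2+2\alpha}))E[ON_n]$.*

The proof has two steps. We bound the excess number of faults by the error in estimating the next request, and then bound that error by entropies.

In this section, sums over $t$ range over $n_0<t\le n$, and $c$ denotes an absolute constant. Let $p_t$ be the law of $X_t$ given $X_1^{t-1}$. Let $\tilde q_t$ be the estimate used at time $t$, and $q_t$ the corresponding estimate from the current, unfrozen counters. Write $p[u]=\sum_ap(a)u(a)$, and let $d(p,q)=\|\sqrt p-\sqrt q\|_2$ be the Hellinger distance. Put
$$\mathcal D=E\sum_td(p_t,\tilde q_t)^2,$$
and let $\rho=O(n^{1/2+2\alpha})$ be the deterministic bound on the number of rounds from Lemma 3.2.

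**Lemma 4.1** *For every online algorithm $B$,*
$$E[A_n]-E[B_n]\le n_0+c\big(\sqrt{kn\mathcal D}+k\mathcal D+k\rho\big).$$

**Proof.** Fix the random bits of $B$. At time $t$, let $w$ and $r$ be as in Step 4. Let $C$ and $D$ be the caches of $A$ and $B$ before the request, and $C^a$ and $D^a$ their caches after it if the request is $a$. Define
$$\Psi_t=W_r(w,C)-W_r(w,D),\qquad f_t(a)=\mathbf 1\{a\notin C\}-\mathbf 1\{a\notin D\},$$
$$G_t(a)=W_{r-1}(w\circ a,C^a)-W_{r-1}(w\circ a,D^a)-\Psi_t .$$
These are determined by $X_1^{t-1}$. By Lemma 3.1, $|\Psi_t|\le k$ and $|\Psi_t+G_t(a)|\le k$.

The cache $C^a$ is a minimizer in (1). The cache $D^a$ differs from a minimizer for $D$ in at most one page, so its value exceeds the minimum by at most 1. Allowing for rounding, we get
$$-2\le\tilde q_t[f_t+G_t]\le1/T,\qquad\text{and hence}\qquad|\tilde q_t[G_t]|\le3.\tag2$$
Within a round, $\Psi_{t+1}=\Psi_t+G_t(X_t)$. Telescoping $\Psi$ and $\Psi^2$ over each round gives
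$$\Big|\sum_tG_t(X_t)\Big|\le2k\rho,\qquad\sum_t\big(G_t(X_t)^2+2\Psi_tG_t(X_t)\big)\le k^2\rho.\tag3$$
The terms $1/T$ add up to at most 1 in each epoch. Thus, on every request sequence,
$$A_n-B_n\le n_0+(2k+1)\rho+\sum_t\big((f_t+G_t)(X_t)-\tilde q_t[f_t+G_t]\big).\tag4$$

The identity $p-q=2\sqrt p(\sqrt p-\sqrt q)-(\sqrt p-\sqrt q)^2$ and the Cauchy–Schwarz inequality give
$$|p[u]-q[u]|\le2d(p,q)\sqrt{p[u^2]}+d(p,q)^2\max|u|.\tag5$$
Let $S=E\sum_tp_t[G_t^2]$ and $e=E\sum_t|p_t[G_t]-\tilde q_t[G_t]|$. By (5), $e\le2\sqrt{\mathcal DS}+2k\mathcal D$. By (2) and (3),
$$S\le k^2\rho+2k(3n+e)\le k^2\rho+6kn+S/2+12k^2\mathcal D .$$
Therefore $S\le2k^2\rho+12kn+24k^2\mathcal D$, and so $e\le c(\sqrt{kn\mathcal D}+k\mathcal D+k\rho)$. Inequality (5) also gives $E\sum_t|p_t[f_t]-\tilde q_t[f_t]|\le2\sqrt{n\mathcal D}+\mathcal D$. Taking expectations in (4) completes the proof. ∎

Let $h_m=H(X_{m+1}\mid X_1^m)$, in nats. This sequence decreases to the entropy rate $h$. Define
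$$\delta_n=\frac1n\sum_{n_0<T\le n}T\,(h_{m(T)}-h),$$
where $T$ ranges over powers of two.

**Lemma 4.2** *$\mathcal D\le2n\delta_n+O(n^{4\alpha})$, with a constant depending only on $\alpha$.*

**Proof.** Fix an epoch. Suppose that a context occurs $s$ times in it, and is followed $s_a$ times by $a$. The product of $q_t(X_t)$ over these occurrences is
$$\binom{s+N-1}{N-1}^{-1}\frac{\prod_as_a!}{s!}\ \ge\ (s+1)^{-N}\prod_a\pi(a)^{s_a}$$
for every distribution $\pi$. Consequently, for every conditional distribution $\pi(a|w)$,
$$-\sum_{t=T}^{2T-1}\ln q_t(X_t)\le-\sum_{t=T}^{2T-1}\ln\pi(X_t|X_{t-m}^{t-1})+T^\alpha\ln(T+1).\tag6$$
Take $\pi$ to be the true conditional law given $m$ symbols. We have $E[-\ln p_t(X_t)]\ge h$, and $d^2$ is at most the Kullback–Leibler divergence. Hence
$$E\sum_{t=T}^{2T-1}d(p_t,q_t)^2\le T(h_m-h)+T^\alpha\ln(T+1).$$
By Step 2, $q_t(a)$ and $\tilde q_t(a)$ are within a factor $1+1/L$ of each other, so $d(q_t,\tilde q_t)\le1/L$. Thus
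$$d(p_t,\tilde q_t)^2\le2d(p_t,q_t)^2+2T^{4\alpha-1}.\tag7$$
Now sum over the epochs that start by time $n$. ∎

**Proof of Theorem 4.1.** Every window containing $k+1$ distinct pages forces a fault. If no such window has positive probability, then almost surely no algorithm ever evicts a page, and all claims are trivial. Otherwise $E[ON_n]=\Omega(n)$ by stationarity, and for an ergodic source $B_n=\Omega(n)$ almost surely. It therefore suffices to bound differences.

Lemmas 4.1 and 4.2 give
$$E[A_n]-E[ON_n]\le c\,n\sqrt{k\delta_n}+O(n^{1/2+2\alpha}).\tag8$$
Here the term $kn\delta_n$ has been absorbed: it is at most $n\sqrt{k\delta_n}$ when $k\delta_n\le1$, and otherwise (8) follows from $A_n\le n$.

We always have $\delta_n\to0$, which proves the first claim of (a). For a Markov source, $h_m=h$ for all large $m$. Then $\delta_n=O(1/n)$, which proves (c).

For (b), Definition 4.1 bounds the mutual information of adjacent strings:
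$$\sum_{i=0}^{s-1}(h_i-h_{r+i})=I(X_1^r;X_{r+1}^{r+s})\le\ln\Phi .$$
Letting first $r$ and then $s$ tend to infinity gives $\sum_i(h_i-h)\le\ln\Phi$. The terms are nonincreasing, so $h_m-h\le\ln\Phi/(m+1)$ and $h_m-h=o(1/m)$. Also $m(T)+1\ge\alpha\ln T/(2\ln N)$. Hence
$$\delta_n\le\frac{c\ln N\ln\Phi}{\alpha\ln n}\qquad\text{and}\qquad\delta_n=o(1/\ln n).$$
Both claims of (b) now follow from (8).

It remains to prove the almost sure claim. The martingale $\sum_t\big((f_t+G_t)(X_t)-p_t[f_t+G_t]\big)$ has bounded increments, so it is $o(n)$ almost surely. By (4), (5) and (7), it suffices to show that $\sum_td(p_t,q_t)^2=o(n)$. Since this sum is monotone in $n$, we may take $n$ to be the end of an epoch.

We have $\sum_a\sqrt{p(a)q(a)}=1-d(p,q)^2/2$. Therefore
$$\prod_t\sqrt{q_t(X_t)/p_t(X_t)}\;\exp\big(d(p_t,q_t)^2/2\big)$$
is a nonnegative supermartingale, and so is almost surely bounded. This gives
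$$\sum_td(p_t,q_t)^2\le\sum_t\ln p_t(X_t)-\sum_t\ln q_t(X_t)+O(1).$$
The first sum on the right is $-nh+o(n)$ by the Shannon–McMillan–Breiman theorem [4]. Fix $i$, and in all epochs with $m\ge i$ apply (6) with the true conditional law given $i$ symbols. The ergodic theorem gives $-\sum_t\ln q_t(X_t)\le nh_i+o(n)$. Since $h_i\to h$, the proof is complete. ∎

## 5 Lower Bounds

**Theorem 5.1** *Let $N>k\ge2$, and let $B$ be any online algorithm.*

*(a) For every positive sequence $\omega_n\to0$ there is a stationary strongly mixing source such that, for infinitely many $n$,*
$$E[B_n]\ge\big(1+\omega_n/\sqrt{\ln n}\big)E[ON_n].$$

*(b) There is a stationary source with $\phi(g)=O(\exp(-c'g^{1/3}))$ for some $c'>0$ such that, for all large $n$,*
$$E[B_n]\ge\Big(1+\frac{\exp(-O(\sqrt{\ln\ln n}))}{\sqrt{\ln n}}\Big)E[ON_n].$$

**Theorem 5.2** *Let $N\ge2k\ge4$ and $\Phi\ge(480k)^2$. Let $\mathcal M_\Phi$ be the class of stationary strongly mixing sources with $1+\phi(g)\le\Phi$ for all $g$. There are absolute constants $c_1,c_2>0$ such that, for all $n\ge n_1(N,k,\Phi)$,*
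$$c_1\sqrt{\frac{k\ln N\ln\Phi}{\ln n}}\ \le\ \inf_B\sup_{\mathcal M_\Phi}\frac{E[B_n]-E[ON_n]}n\ \le\ c_2\sqrt{\frac{k\ln N\ln\Phi}{\ln n}} .$$

The idea is that $m$ bits can each carry a bias of order $1/\sqrt m$ while their joint likelihood ratio stays bounded. The directions of the biases are read from a random table, indexed by strings too long to recur within $n$ steps. Only an algorithm that knows the table can exploit them. We first build such a process $Y$, and then turn its symbols into page requests.

**The process $Y$.** Fix a set $\mathcal U$ of size $Q\ge2$ and powers of two $4\le m_1<m_2<\cdots$. Choose amplitudes in one of two ways:

- (I) $\eta_j=2^{-j}$ for all $j\ge1$;
- (II) $\eta_1=\eta\le\sqrt{m_1}/2$, and $\eta_j=0$ for $j\ge2$.

Put
$$\varepsilon_j=\frac{\eta_j}{\sqrt{m_j}},\quad\tau_j=(\eta_j+2)\sqrt{m_j},\quad\ell_j=\log_2(4m_j),\quad\theta_j=3\eta_j^2+6\eta_j,\quad\theta=\sum_j\theta_j .$$
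Then $\varepsilon_j\le1/2$ and $j<\ell_j\le m_j$. A *table* is a function $F$ from finite strings over $\mathcal U$ to $\{\pm1\}$. A random table has independent fair entries.

For $t\in\mathbb Z$, let $M_t\in\{0,1\}$ and $U_t\in\mathcal U$ be independent and uniform. Let $R_t$ be the number of consecutive ones of $M$ ending at $t$. Call $s$ a *$j$-marker* if $R_s\ge\ell_j$.

**Definition 5.1 (Games)** *A time $t$ is* $j$-active *if $R_t=j$ and the last $j$-marker $s\le t$ satisfies $m_j<t-s\le2m_j$. Its* key *is $U_{s+1}^t$, and $\sigma_t=F(U_{s+1}^t)$. The $j$-active times with a given $s$, if there are any, form a* game *of scale $j$ with marker $s$.*

Games are disjoint, and a game of scale $j$ has at most $m_j$ times. Markers of distinct games of scale $j$ are more than $m_j$ apart. Keys of different scales have different lengths.

Next we draw signs $Z_t$. Each game keeps a *score*, initially 0, and goes through its times in order. A time of a game of scale $j$ is *live* if the current score has absolute value below $\tau_j$. At a live time, $Z_t$ is a fresh sign of mean $\varepsilon_j$ and is added to the score. At all other times, active or not, $Z_t$ is a fresh fair sign. Note that $Z$ is generated without reference to $U$ or $F$.

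Set $\sigma_t=1$ at inactive times, and define
$$V_t=\sigma_tZ_t,\qquad Y_t=(M_t,U_t,V_t).$$
Let $\beta_t=\varepsilon_j\sigma_t$ if $t$ is live and of scale $j$, and $\beta_t=0$ if $t$ is not live. For each fixed $F$, the process $Y$ is stationary, and $\beta_t$ is a function of $Y_{<t},M_t,U_t$. Given $Y_{<t}$, the value $(M_t,U_t,V_t)$ has probability
$$(1+V_t\beta_t)/(4Q).\tag9$$

**Lemma 5.1** *(i) A given time is live and of scale $j$ with probability at least $2^{-j-6}$.*

*(ii) The product of $1+V_t\beta_t$ over any consecutive times of a game of scale $j$ lies in $[e^{-\theta_j},e^{\theta_j}]$.*

**Proof.** (i) There are $m_j$ values of $s$ with $m_j<t-s\le2m_j$. For each, consider the event that $s$ is a $j$-marker, $M_{s+1}=0$, no $j$-marker lies in $(s+1,t-j)$, and $R_t=j$. Its probability is at least
$$2^{-\ell_j-1}(1-2m_j2^{-\ell_j})2^{-j-1}=2^{-j-5}/m_j .$$
These events are disjoint, and each makes $t$ $j$-active. Now condition on $M$. A walk of $m_j$ independent signs of mean $\varepsilon_j$ has total drift $\eta_j\sqrt{m_j}$. By Kolmogorov's inequality, with probability at least $3/4$ it always deviates from its mean by less than $2\sqrt{m_j}$. In that case all times of the game are live.

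(ii) At live times $V_t\beta_t=\varepsilon_jZ_t$, and the score always has absolute value below $\tau_j+1$. Since $|\ln(1+x)-x|\le x^2$ for $|x|\le1/2$, the logarithm of the product has absolute value at most $2\varepsilon_j(\tau_j+1)+\varepsilon_j^2m_j\le\theta_j$. ∎

For $g\ge0$, $r\ge1$ and a string $y$ of length $r$, consider the ratio
$$\Pr(Y_{g+1}^{g+r}=y\mid Y_{\le0})\big/\Pr(Y_{g+1}^{g+r}=y).\tag{10}$$
Let $\phi_Y(g)$ be the supremum, over $r$, $y$ and almost all pasts, of its distance from 1.

**Lemma 5.2** *(i) For every $F$, the ratio (10) lies in $[e^{-4\theta},e^{4\theta}]$.*

*(ii) Under (II), $\phi_Y(g)=0$ for every $F$ and all $g\ge3m_1$.*

*(iii) Under (I), for almost every $F$, we have $\phi_Y(g)=O(2^{-J})$ whenever $g\ge10J\log_2m_J$.*

**Proof.** By (9), the numerator of (10) equals
$$(4Q)^{-r}\,E\prod_{t=g+1}^{g+r}(1+V_t\beta_t).\tag{11}$$
Here $Y_{g+1}^{g+r}$ is set to $y$, and the expectation is over $Y_1^g$ given the past. Group the product by games, and call the contribution of a game its *factor*.

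Games of scale $j$ with marker $s\ge g+\ell_j$, and their factors, are determined by $y$. Call the other games that meet $(g,g+r]$ *outer*. Each scale has at most two outer games: one whose marker is the last $j$-marker up to $g$, and one with marker in $(g,g+\ell_j)$. By Lemma 5.1(ii), (11) is within a factor $e^{2\theta}$ of a function of $y$ alone. So is its average over pasts. This proves (i).

In (ii) only scale 1 has nontrivial factors. An outer game of that scale has $s>g-2m_1\ge\ell_1$, so neither its existence nor its factor depends on the past.

For (iii), put $\lambda=4\log_2m_J$, so that $g\ge\ell_J+(J+1)\lambda$. Dropping the outer games of scales above $J$ changes (11) by a factor $1+O(2^{-J})$. Condition on $M_1^g$. Fix $J+1$ disjoint intervals of length $\lambda$ in $(\ell_J,g]$. Let $I$ be the first of them that avoids, for every $j\le J$, the last $j$-marker up to $g$. The choice of $I$ depends only on $M_1^g$.

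Call a remaining outer game *early* if its marker precedes $I$, and *late* otherwise. The marker of a late game comes after $I$. Each scale has at most one early game.

The scores at time $g$ are independent of $U_1^g$. Fix these scores and the symbols of $U$ outside $I$. The string $u$ that $U$ takes on $I$ is then still uniform, and the late factors do not depend on it. Let $\Pi(u)$ be the product of the early factors. We claim that for almost every $F$ and all large $J$, whatever data have been fixed,
$$\Big|Q^{-\lambda}\sum_u\Pi(u)-1\Big|\le2^{-J}.\tag{12}$$

Suppose that (12) holds. Then the early factors can also be dropped from (11), at the cost of a factor $1\pm2^{-J}$. The late games, their keys and the joint law of their scores do not depend on the past, because their markers exceed $\ell_J$. So (11) is $1+O(2^{-J})$ times a quantity that does not depend on the past. This gives (iii), the finitely many small $J$ being covered by (i).

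To prove (12), consider the factor of an early game of scale $j$ as a function of $u$ and $F$. Measuring positions from the marker, it is specified by:

- the position of $I$ and the score at time $g$;
- the symbols of $U$ at the positions $1,\dots,2m_j$ outside $I$;
- the times of the game in $(g,g+r]$ and the values of $V$ there.

This leaves $\exp(O(m_j))$ possibilities, with a constant depending on $Q$. Since $\sum_{j\le J}m_j\le2m_J$, there are $\exp(O(m_J))$ specifications of $\Pi$ in all, over all $g$, $r$, $y$ and pasts.

Fix one specification and let $F$ be random. Every key used by $\Pi(u)$ contains $u$, at a position determined by the length of the key. Thus different strings $u$ use disjoint sets of entries, and the variables $\Pi(u)$ are independent.

Each $\Pi(u)$ has mean 1. Indeed, reveal its entries in order of increasing length. Whether a time is live is known before its entry is revealed, so each term $1+V_t\beta_t$ has conditional mean 1. Also $0\le\Pi(u)\le e^\theta$ by Lemma 5.1(ii).

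By Hoeffding's inequality [7], (12) fails for this specification with probability at most
$$2\exp(-2Q^\lambda4^{-J}e^{-2\theta})\le2\exp(-2m_J^2e^{-2\theta}),$$
since $Q^\lambda\ge m_J^4$ and $2^J\le m_J$. A union bound over the specifications and the Borel–Cantelli lemma prove the claim. ∎

**The request source.** Let $\kappa=\min(\lfloor k/2\rfloor,N-k)$. Choose a set $P$ of $k$ pages, disjoint subsets $K_{+},K_{-}\subset P$ of size $\kappa$, and a set $K$ of $\kappa$ pages outside $P$. For a sign $v$, put
$$P_v=(P\setminus K_{-v})\cup K .$$
Fix a page $z\in K$. List each of $P,P_+,P_-$ in a fixed order that begins with a page of $P$.

If $N<3k$, take $\mathcal U=P^k$. If $N\ge3k$, take $\mathcal U=P^k\times O_1\times\dots\times O_k$, where the $O_i$ are disjoint sets of $\lfloor N/k\rfloor-2$ pages outside $P\cup K$. In both cases
$$Q\ge\max(2,N/4)^k\ge N^{k/3}.\tag{13}$$

The symbol $Y_t$ is turned into *block $t$*, which consists of the following requests.

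1. One of two fixed pages of $P$, according to $M_t$; then the first $k$ coordinates of $U_t$.
2. Only if $N\ge3k$: the other $k$ coordinates of $U_t$; then the list $P$ twice.
3. The page $z$ two or three times, according to an independent fair coin; then the rest of $K$.
4. The list $P_{V_t}$ twice; then the list $P$ twice.

A block has at most $8k+\kappa+3\le10k$ requests. The position within the block, which we call the *phase*, is a Markov chain independent of $Y$. It is irreducible, and it is aperiodic because the two block lengths differ by one. Its stationary probabilities are at least $1/(20k)$. Start it from its stationary law, with $X_1$ in block 0. For each $F$ this defines a stationary request source.

**Lemma 5.3** *The request source satisfies $1+\phi(g)\le480k\,e^{12\theta}$ for all $g\ge1$. For some $\gamma<1$ and all $g>20k$,*
$$\phi(g)=O\big(\phi_Y(\lceil g/(10k)\rceil-2)+\gamma^g\big).$$

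**Proof.** It suffices to consider cylinder events $E\in\mathcal F_1^i$ and $E'\in\mathcal F_{i+g}^\infty$. Condition on all phases. Since $Y$ is stationary, the conditional probability $f$ of $E$ depends only on the phases up to time $i$. Likewise, the conditional probability $f'$ of $E'$ depends only on the phases from time $i+g$ on. By the properties of the phase chain, $E[ff']\le20kE[f]E[f']$ and $E[ff']=(1+O(\gamma^g))E[f]E[f']$.

If $g>20k$, at least $g'=\lceil g/(10k)\rceil-2$ whole blocks separate the two events. Their conditional joint probability is then $(1\pm\phi_Y(g'))ff'$. This proves the second claim.

For the first claim, put $\Lambda=e^{4\theta}$. It suffices to bound the conditional joint probability by $24\Lambda^3ff'$. If times $i$ and $i+g$ lie in different blocks, Lemma 5.2(i) gives the bound $\Lambda ff'$.

Suppose that both lie in block $t$. Let $\Pr^*$ make $Y_{<t}$, $Y_t$ and $Y_{>t}$ independent while keeping their marginal laws. By (9) and Lemma 5.2(i), the density of the true law with respect to $\Pr^*$ lies in $[1/(2\Lambda),3\Lambda/2]$. Under $\Pr^*$ the symbol $Y_t$ is uniform, and each coordinate of $U_t$ affects only one request. So $E$ and $E'$ are independent given $(M_t,V_t)$, which is uniform on four values. Hence $\Pr^*(E\cap E')\le4\Pr^*(E)\Pr^*(E')$. Returning to the true law gives the factor $(3\Lambda/2)\cdot4\cdot(2\Lambda)^2=24\Lambda^3$. ∎

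**Lemma 5.4** *Let $B$ be an online algorithm, and suppose that $Q^{m_j}\ge n^4$. With probability $1-O(n^{-6/5})$ over the table $F$, the resulting source satisfies*
$$E[B_n]-E[ON_n]\ge\frac{\kappa}{1280k}\,2^{-j}\varepsilon_j\,n-O(n^{4/5}).$$
*The implied constants depend only on $k$ and $\eta_1$.*

**Proof.** *The cost of $B$.* Suppose that a list $S$ of $k$ distinct pages is requested twice, and that the cache goes from $C$ through $C'$ to $C''$. The number of faults is at least
$$|S\setminus C|+|S\setminus C'|\ge|S\setminus C|+|C''\setminus S|,\tag{14}$$
because $|S\setminus C'|\ge|C'\setminus S|\ge|C''\setminus S|$.

Define the *amortized cost* of a segment as its number of faults, plus the value of $|C\setminus P|$ at its start, minus that value at its end. Part 1 of a block has amortized cost at least 0.

Part 2, started from the cache $C$, has at least $k-|C\setminus P|$ faults in its first $k$ requests. After them some page of $P$ is missing from the cache. By (14), its amortized cost is at least $k+1$.

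Part 3, started from $C$, has at least $\kappa-|C\setminus P|$ faults. Let $C_1$ be the cache after it, and put $x_t(v)=|P_v\setminus C_1|$. Let $C_2$ be the cache after the two lists $P_{V_t}$. We have $|C_2\setminus P_{V_t}|+|P\setminus C_2|\ge|P\setminus P_{V_t}|=\kappa$. Two applications of (14) show that parts 3 and 4 together have amortized cost at least $2\kappa+x_t(V_t)$.

Since $|P_+\cup P_-|=k+\kappa$, we have $x_t(+1)+x_t(-1)\ge\kappa$. Therefore
$$x_t(V_t)\ge\kappa\,\frac{1-V_tv_t}2,\qquad\text{where}\quad v_t=\frac{x_t(-1)-x_t(+1)}{x_t(-1)+x_t(+1)}\in[-1,1].$$
Let $b=2\kappa+(k+1)\mathbf 1\{N\ge3k\}$. Let $\nu$ be the index of the last block completed by time $n$; it depends only on the phases. The number $v_t$ is determined by the phases, the random bits of $B$, and $Y_{<t},M_t,U_t$. So for each fixed $F$, (9) gives
$$E[B_n]\ge E\sum_{t=1}^\nu\Big(b+\kappa\,\frac{1-\beta_tv_t}2\Big)-k.\tag{15}$$

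*The cost of an algorithm that knows $F$.* Two consecutive requests for $z$ occur only in part 3. Hence by the end of block 1 an online algorithm can know the phase and hold the cache $P$. From then on it decodes the symbols of $Y$.

It serves the first $k$ requests of part 2 through a single slot and then restores $P$, at cost $k+1$. In part 3 it guesses a sign $v$ and evicts $K_{-v}$. In part 4 it moves to $P_{V_t}$ and back to $P$. The block costs exactly $b+\kappa\mathbf 1\{v\ne V_t\}$.

Let it guess the sign of $\beta_t$ whenever the decoded symbols determine it. If $R_t=i$, they do so as soon as $t\ge3m_i+2$. The other guesses increase the expected cost by at most
$$\kappa\sum_i2^{-i}\varepsilon_i\min(n,4m_i)\le2\kappa\sqrt n\sum_i2^{-i}\eta_i=O(\sqrt n).$$
Therefore
$$E[ON_n]\le E\sum_{t=1}^\nu\Big(b+\kappa\,\frac{1-|\beta_t|}2\Big)+O(\sqrt n).\tag{16}$$

*The difference.* We always have $\nu\ge n'=\lfloor n/(10k)\rfloor-1$ and $|\beta_t|-\beta_tv_t\ge0$. Subtract (16) from (15), and keep only the live times $t\in[1,n']$ of scale $j$. Let $\Xi$ be the sum of $\sigma_tv_t$ over these times. By Lemma 5.1(i), for each $F$,
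$$E[B_n]-E[ON_n]\ge\frac{\kappa\varepsilon_j}2\big(2^{-j-6}n'-E[\Xi\mid F]\big)-O(\sqrt n).\tag{17}$$

Now let $F$ be random. If two $j$-active times have the same key, then the windows of $U$ of length $m_j$ ending at these times agree. This has probability $Q^{-m_j}$, even if the windows overlap. So with probability at least $1-n^{-2}$, all $j$-active times in $[0,n']$ have distinct keys.

Condition on $M$, $U$, $Z$, the phases, the random bits of $B$, and the entries of $F$ for strings of length outside $(m_j,2m_j]$. If the keys are distinct, the signs $\sigma_t$ at these $j$-active times are independent and fair, and $v_t$ depends only on the earlier ones. Then $\Xi$ is a sum of at most $n$ martingale differences bounded by 1. Its fourth moment is $O(n^2)$ by the Azuma–Hoeffding inequality.

Since $|\Xi|\le n$ always, we get $E[\Xi^4]=O(n^2)$ unconditionally. By the inequalities of Jensen and Markov, $|E[\Xi\mid F]|>n^{4/5}$ has probability $O(n^{-6/5})$. Together with (17), this proves the lemma. ∎

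**Proof of Theorem 5.1.** Use choice (I), and let $j(n)$ be the least $j$ with $m_j\ge4\log_2n$. By Lemmas 5.2 and 5.3, almost every $F$ gives a strongly mixing source. By the Borel–Cantelli lemma, almost every $F$ satisfies the bound of Lemma 5.4 with $j=j(n)$ for all large $n$. Fix a table with both properties. Since $E[ON_n]\le n$,
$$\frac{E[B_n]}{E[ON_n]}\ge1+\frac{\kappa}{1280k}\cdot\frac{4^{-j(n)}}{\sqrt{m_{j(n)}}}-O(n^{-1/5}).\tag{18}$$

For (a), choose the $m_j$ to grow so fast that $n_j=2^{m_j/4}$ satisfies $\omega_{n_j}\le8^{-j}$. At $n=n_j$ the middle term of (18) is of order $4^{-j}/\sqrt{\ln n_j}$. It dominates the error term because $4^{-j}\ge m_j^{-2}$. For large $j$ it also exceeds $2\omega_{n_j}/\sqrt{\ln n_j}$.

For (b), take $m_j=2^{j^2+1}$. The threshold in Lemma 5.2(iii) is then at most $20J^3$, so Lemma 5.3 gives $\phi(g)=O(\exp(-c'g^{1/3}))$. Also $j(n)=O(\sqrt{\ln\ln n})$ and $m_{j(n)}\le2^{2j(n)+1}\log_2n$. Substituting in (18) proves the claim. ∎

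**Proof of Theorem 5.2.** The upper bound is Theorem 4.1(b) with $\alpha=1/8$.

For the lower bound, use choice (II) with $\eta=\sqrt{1+(\ln\Phi)/72}-1$. This is at least an absolute constant times $\sqrt{\ln\Phi}$. It gives $12\theta=\frac12\ln\Phi$, so $480k\,e^{12\theta}\le\Phi$. By Lemmas 5.2(ii) and 5.3, every table yields a source in $\mathcal M_\Phi$.

Let $m_1$ be the least power of two that is at least $12\ln n/(k\ln N)$. For large $n$ we have $m_1\ge\max(4,4\eta^2)$, as the construction requires. By (13), $Q^{m_1}\ge n^4$. Finally,
$$\kappa\ge k/3\qquad\text{and}\qquad\varepsilon_1\ge\eta\sqrt{\frac{k\ln N}{24\ln n}} .$$
For each $B$, Lemma 5.4 with $j=1$ now supplies a table that gives the stated bound, once $n\ge n_1(N,k,\Phi)$. ∎

## 6 Concluding Remarks and Further Work

Not knowing the source costs nothing in the asymptotic competitive ratio of caching. On mixing sources the cost vanishes at the rate $1/\sqrt{\log n}$, and counting contexts attains this rate.

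Several questions remain. Our guarantees are asymptotic: the algorithm leaves FIFO only after about $N^{(k+1)/\alpha}$ requests, and we do not know the best universal ratio on shorter sequences from a mixing source. Theorem 5.2 does not determine the dependence on the parameters when $N<2k$ or when $\Phi$ is close to 1. Finally, the source in Theorem 5.1(b) mixes at a stretched exponential rate. It is open whether exponential decay of $\phi$ allows a better power of $\log n$.
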